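# STOCHASTIC DOMINANCE IN REAL TIME AND THE SIZE OF RESERVES IN FINITE MARKOV DECISION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite Markov decision process, irreducible under every stationary policy, and a benchmark reward sequence driven by a finite irreducible Markov chain. The controller receives an initial reserve and a premium per period. Without foresight and without ever running into debt, the controller must pay out a sequence distributed exactly as the benchmark. The critical premium is given by risk-sensitive gains. We prove that at distance $\varepsilon$ above it a reserve $O(\varepsilon^{-1/2})$ suffices forever, and that at the critical premium a reserve $O(T^{1/3})$ suffices for $T$ periods. A second order version of the problem implies discounted stochastic dominance. It obeys the same bounds, provided that its critical premium exceeds the risk-neutral one. Both exponents are sharp when the critical premium is attained nondegenerately, at a positive risk aversion, by a unique stationary policy.

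**Key words:** stochastic orders, Markov decision processes, risk-sensitive control, causal coupling

**2020 Mathematics Subject Classification:** Primary, 90C40, 60E15; Secondary, 90C15, 93E20

**1. Introduction.** Dentcheva and Ruszczyński [3,4] expressed risk aversion in a control problem by the constraint

$$\sum_{t=1}^T\rho_tX_t\ \succeq_{(2)}\ \sum_{t=1}^T\rho_tY_t\quad\text{for all }\rho\in\mathcal D. \tag{1}$$

Here $X$ is the controlled reward sequence, $Y$ is a benchmark, $\succeq_{(2)}$ is second order dominance, and $\mathcal D$ is a set of sequences $1\ge\rho_1\ge\dots\ge\rho_T\ge0$. Their optimality conditions involve a utility function of the whole trajectory. This leaves open when such a constraint can be met over a long horizon, and by what kind of policy. Moreover, (1) compares only distributions. It does not say that the owner of $X$ can finance $Y$ as time passes.

We study these questions for finite models. The system has finite state and action sets $S$ and $A$, transition probabilities $P(s,a,s')$, a given initial state, and real rewards $X_{t+1}=r(s_t,a_t,s_{t+1})$. Every stationary policy $\pi:S\to A$ is assumed to give an irreducible chain. The benchmark is $Y_{t+1}=b(y_t,y_{t+1})$, where $b$ is real and $(y_t)$ is a finite irreducible chain with transition matrix $K$ and a given initial law. For $\theta\in\mathbb R$ put

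$$P_\theta(s,a,s')=P(s,a,s')e^{-\theta r(s,a,s')},\qquad K_\theta(y,y')=K(y,y')e^{-\theta b(y,y')}.$$

Let $\alpha_\pi(\theta)$ and $\beta(\theta)$ be the Perron roots of $P^\pi_\theta=(P_\theta(s,\pi(s),s'))$ and $K_\theta$. The risk-sensitive gains [8] are

$$g_\pi(\theta)=-\theta^{-1}\log\alpha_\pi(\theta),\qquad g=\max_\pi g_\pi,\qquad g_Y(\theta)=-\theta^{-1}\log\beta(\theta).$$

The functions $g_\pi$ and $g_Y$ are bounded and real analytic, and their values at $0$ are the average rewards. The *critical premiums* are

$$p_1=\sup_{\theta\in\mathbb R}\,[g_Y(\theta)-g(\theta)],\qquad p_2=\sup_{\theta\ge0}\,[g_Y(\theta)-g(\theta)].$$

Large deviation theory suggests these thresholds. Our subject is the reserve needed near them.

Theorem 1 shows that with premium $p_1+\varepsilon$ and reserve $O(\varepsilon^{-1/2})$ one can pay out an exact copy of the benchmark forever, with zero probability of ruin. After a bounded initial phase the policy remembers only a benchmark state and one real number. If $p_2>g_Y(0)-g(0)$, the same bound holds in the second order at premium $p_2+\varepsilon$. The subsidized rewards then satisfy (1) for all horizons and all discount sequences at once. Theorem 2 shows, under a nondegeneracy condition, that no nonanticipative plan achieves a smaller order of reserve, whatever its memory.

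Dominance constraints on occupation measures of Markov decision processes were studied in [7], and time-consistent constraints in [5]. The results closest to ours concern independent variables without control [1,6,12]. They show that strictly ordered exponential certainty equivalents imply dominance of long sums, and dominance after an independent bounded "catalyst" is added. Unbounded noise is used in [14]. For polynomials, catalysts are the positive multipliers going back to Poincaré (see [11]). The scale $\varepsilon^{-1/2}$ for a single catalyst near a quadratic contact appears in [16], and Section 3 adapts these scalar ideas. We also use the intertwining of Markov processes [15] and of weighted transition matrices [13]. What is new here is the pathwise, nonanticipative construction for dependent and controlled rewards, together with a matching lower bound over all plans.

The letter $C$ denotes constants that may depend on the system, the benchmark and the base premium $p$, but not on $\varepsilon$, $T$ or the plan. Inequalities between arrays are entrywise. An *exponential sum* is a finite sum $\sum_jc_je^{-w_j\theta}$ with real $c_j,w_j$.

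**2. Nonanticipative dominance for reward sequences.** A *plan* is a filtered probability space with an adapted process $(s_t,a_t,y_t)_{t\ge0}$ such that $s_0$ is the given state,

$$\mathbb P[s_{t+1}=s'\mid\mathcal F_t]=P(s_t,a_t,s'),$$

and $(y_t)$ has the law of the benchmark chain. The last condition concerns only the law of $(y_t)$. The controller may therefore produce $y_t$ from everything observed up to time $t$ and from private randomization. Without control, a plan is a causal coupling in the sense of [2]. Put

$$Z_t(p)=\sum_{j=1}^t(X_j+p-Y_j),\qquad \mathcal G=\sigma(s_t,a_t:t\ge0).$$

**Definition 1.** A plan *dominates in the first order* with premium $p$ and reserve $c$ if $c+Z_t(p)\ge0$ a.s. for all $t\ge0$. It *dominates in the second order* if $c+\mathbb E[Z_t(p)\mid\mathcal G]\ge0$ a.s. for all $t\ge0$.

For $k=1,2$ let $c_k(p)$ be the infimum of the reserves with which some plan dominates in order $k$. We write $c_k(p,T)$ when only times $t\le T$ are constrained. Clearly $0\le c_2\le c_1$, and

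$$c_k(p,T)\le c_k(p+\varepsilon)+\varepsilon T. \tag{2}$$

We shall use two likelihood ratios. Fix $\theta\ne0$ and a policy $\pi$ maximizing $g_\pi(\theta)$. Let $\psi$ and $\zeta$ be positive right Perron vectors of $P_\theta^\pi$ and $K_\theta$. Define $d(s,a)$ by

$$\sum_{s'}P_\theta(s,a,s')\psi_{s'}=\alpha_\pi\psi_s\,e^{d(s,a)}.$$

Let $\pi'$ differ from $\pi$ only by using $a$ at $s$. Multiplying $P^{\pi'}_\theta\psi$ by the left Perron vector of $P^{\pi'}_\theta$ shows that $\alpha_{\pi'}-\alpha_\pi$ has the sign of $d(s,a)$. Hence $\theta d(s,a)\ge0$. If the maximizer $\pi$ is unique, the inequality is strict for $a\ne\pi(s)$. With $\Sigma_t=\sum_{j<t}d(s_j,a_j)$, put

$$L_t=\frac{\psi_{s_t}}{\alpha_\pi^t\psi_{s_0}}\exp\Big(-\theta\sum_{j\le t}X_j-\Sigma_t\Big),\qquad L'_t=\frac{\zeta_{y_t}}{\beta^t\zeta_{y_0}}\exp\Big(-\theta\sum_{j\le t}Y_j\Big). \tag{3}$$

Under every plan $L_t$ is an $(\mathcal F_t)$-martingale, and $\mathbb EL_t=\mathbb EL'_t=1$.

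**Proposition 1.** (a) *Let a plan dominate in the second order up to time $T$, and put $\bar X=(X_1+p+c,X_2+p,\dots,X_T+p)$. Then $\mathbb E\varphi(\bar X)\ge\mathbb E\varphi(Y)$ for every concave $\varphi:\mathbb R^T\to\mathbb R$ that is nondecreasing in the partial sums of its argument. In particular, $\bar X$ satisfies* (1) *for every $\mathcal D$. In the first order, concavity is not needed.*

(b) *If $p<p_k$, then $\liminf_{T\to\infty}c_k(p,T)/T>0$.*

**Proof.** (a) Monotonicity and Jensen's inequality give $\varphi(\bar X)\ge\varphi(\mathbb E[Y\mid\mathcal G])\ge\mathbb E[\varphi(Y)\mid\mathcal G]$. In the first order, $\varphi(\bar X)\ge\varphi(Y)$ directly. A discounted sum is a nonnegative combination of partial sums, so (1) follows.

(b) Choose $\theta\neq0$, positive if $k=2$, with $g_Y(\theta)>g(\theta)+p$. By (3) and $\theta\Sigma_T\ge0$,

$$-\theta^{-1}\log\mathbb Ee^{-\theta\sum_{t\le T}X_t}\le Tg(\theta)+C,\qquad -\theta^{-1}\log\mathbb Ee^{-\theta\sum_{t\le T}Y_t}\ge Tg_Y(\theta)-C.$$

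Part (a) with $\varphi(x)=-\theta^{-1}e^{-\theta\sum x_t}$ yields $c\ge T(g_Y(\theta)-g(\theta)-p)-C$. □

**3. Positive multipliers.** Let $\mathcal A$ be the algebra of entire functions that are finite sums $\sum_jq_j(\theta)e^{-w_j\theta}$, where the $w_j$ are real and the $q_j$ are real rational functions bounded at infinity. A nonzero element is asymptotic to some $c|\theta|^{-j}e^{-w\theta}$ at each of $\pm\infty$, so it has finitely many real zeros.

By partial fractions, every element of $\mathcal A$ is the Laplace transform $\int e^{-\theta w}\mu(dw)$ of a signed measure. This measure has finitely many atoms and a density that is an exponential polynomial between consecutive $w_j$. Its support is compact because the transform is entire.

Let $\mathcal A_+\subset\mathcal A$ consist of the transforms of nonnegative measures. A *multiplier* is a nonzero element of $\mathcal A_+$. Its *radius* is the least $\ell$ such that its measure is supported in $[-\ell,\ell]$. We denote by $u$ and $v$ the transforms of the indicator functions of $[0,1]$ and $[0,1/2]$.

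We treat two cases together:

$$J=\mathbb R,\ \ e_J=1;\qquad\text{or}\qquad J=[-\gamma,\infty),\ \ e_J(\theta)=\frac{\gamma}{\gamma+\theta},\ \ \gamma>0.$$

In the second case $e_J$ is the transform of an exponential law. Let $\mathcal P_J$ be the convex cone of those $f\in\mathcal A$ for which $fe_J$ is the transform of a nonnegative measure. It contains $\mathcal A_+$ and is stable under multiplication by $\mathcal A_+$. For $J=\mathbb R$ the first lemma is a form of the catalytic theorem of [1,12].

**Lemma 1.** *If $h\in\mathcal A$ is positive on $J$, then $h\omega\in\mathcal P_J$ for some multiplier $\omega$.*

**Proof.** Let $J=\mathbb R$. Replacing $h$ by $uh$, we may assume that its measure $\mu$ has no atoms. Let $[w_-,w_+]$ be the convex hull of the support. The density has constant sign near each endpoint, and this sign is positive because $h>0$ near $\pm\infty$.

Put $\omega_N(x)=(1-x^2/N^2)_+^N$, whose logarithmic derivative is $-2(x/N)/(1-x^2/N^2)$. Suppose that $\int\omega_N(x_N-w)\,\mu(dw)<0$ for infinitely many $N$. Along a subsequence, $x_N/N\to\tau\in[-1,1]$.

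If $|\tau|<1$, the integral divided by $\omega_N(x_N)$ tends to $h(-2\tau/(1-\tau^2))>0$, a contradiction. If $\tau=1$, choose $\delta>0$ such that the density is positive on $(w_+-2\delta,w_+)$. For large $N$ the function $k_N(w)=\omega_N(x_N-w)$ is nondecreasing on $[w_-,w_+]$, and $k_N(w_+-2\delta)\le o(1)\,k_N(w_+-\delta)$. The integral is therefore at least

$$k_N(w_+-\delta)\big(\mu[w_+-\delta,w_+]-o(1)\big)\ge0,$$

again a contradiction. The case $\tau=-1$ is symmetric. So the transform of $\omega_N$ is a suitable multiplier for large $N$.

Now let $J=[-\gamma,\infty)$. Put $h_0=e^{-M(\theta+\gamma)}u\in\mathcal A_+$ and $h_1=h-(\theta+\gamma)h_0\in\mathcal A$. We claim that $h_1>0$ on $\mathbb R$ for large $M$. On $J$ we have $u/h\le Ce^{C(\theta+\gamma)}$, so $(\theta+\gamma)h_0/h\le C/(M-C)$. On some interval $[-\gamma-\delta,-\gamma]$ we have $h_1\ge h>0$. Further to the left, $|\theta+\gamma|h_0\ge\delta e^{M|\theta+\gamma|}>|h|$. This proves the claim. Choose a multiplier $\omega$ with $h_1\omega\in\mathcal A_+$. Then $h\omega e_J=h_1\omega e_J+\gamma h_0\omega$, as required. □

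**Lemma 2.** *Let $f,R\in\mathcal A$, with $f\ge0$ on a neighbourhood of $J$ and $R>0$ on $J$. For all small $\varepsilon>0$ there is a multiplier $\omega$ of radius $O(\varepsilon^{-1/2})$ such that $(f+\varepsilon R)\omega\in\mathcal P_J$.*

**Proof.** If $f\equiv0$ or $f>0$ on $J$, Lemma 1 suffices. Otherwise $f=\Pi h$, where $\Pi=\prod_{i=1}^m(\theta-\theta_i)^2$ and $h\in\mathcal A$ is positive on $J$. Write

$$\Pi^\delta=\prod_{i=1}^m\big((\theta-\theta_i)^2+\delta\big)=\Pi+\sum_{j=1}^m\delta^j\Pi_j.$$

Since $\deg\Pi_j<\deg\Pi$, we have $\Pi_jh\in\mathcal A$, and $\Pi_jh/(f+R)$ is bounded on $J$. Fix $M>0$ such that all the functions $h_j=M(f+R)-\Pi_jh$ are positive on $J$. With $\kappa=M\sum_{j=1}^m\delta^j$,

$$(1+\kappa)f+\kappa R=\Pi^\delta h+\sum_{j=1}^m\delta^jh_j. \tag{4}$$

Choose $\delta$ so that $\kappa/(1+\kappa)=\varepsilon$. Then $\delta$ is of order $\varepsilon$. Put $\ell=\pi/(2\sqrt\delta)$. The nonnegative function $e^{\theta_iw}\cos(\sqrt\delta\,w)$ on $[-\ell,\ell]$ has transform

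$$\omega_i(\theta)=\frac{2\sqrt\delta\,\cosh(\ell(\theta-\theta_i))}{(\theta-\theta_i)^2+\delta}.$$

Thus $\Pi^\delta\omega_1\cdots\omega_m\in\mathcal A_+$. Let $\omega_0$ be the product of the multipliers given by Lemma 1 for $h,h_1,\dots,h_m$. It does not depend on $\varepsilon$. By (4), $\omega=\omega_0\omega_1\cdots\omega_m$ has the required properties. □

**4. The balance inequalities.** In this section and the next we assume that

$$k=1,\ p\ge p_1;\qquad\text{or}\qquad k=2,\ p\ge p_2,\ p>g_Y(0)-g(0). \tag{5}$$

Replacing $b$ by $b-p$, we take $p=0$. For $k=1$ put $J=J'=\mathbb R$. For $k=2$ choose $\gamma>0$ with $g\ge g_Y$ on $[-3\gamma,\infty)$, and put $J'=[-2\gamma,\infty)$ and $J=[-\gamma,\infty)$. Let $B$ bound $|r|$ and $|b|$.

For an array of functions $n=(n_{ysa}(\theta))$ define

$$(\mathsf Kn)_{ys}=\sum_{y',a}K_\theta(y,y')n_{y'sa},\qquad(\mathsf Pn)_{ys}=\sum_{s',a}n_{ys'a}P_\theta(s',a,s),\qquad \mathsf Dn=\frac{\mathsf Kn-\mathsf Pn}{\theta}.$$

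We seek a nonnegative solution of $\mathsf Dn\ge0$ with entries in $\mathcal A$. The difficulty is that the optimal policy changes with $\theta$, possibly at points where there is no slack.

Call a real analytic function *algebraic* if it satisfies a nontrivial polynomial equation whose coefficients are exponential sums. The Perron roots and the normalized Perron vectors of our matrices are algebraic.

**Lemma 3.** *Let $f\not\equiv0$ be algebraic. At each of $\pm\infty$ we have $f\sim ce^{w\theta}$ for some $c\ne0$ and $w$, and for every $N$ there is an exponential sum $H$ with $f-H=O(e^{-N|\theta|})$.*

**Proof.** The analytic germs at $+\infty$ form an integral domain containing the field $F$ of quotients of exponential sums. The germs algebraic over $F$ therefore form a field, which is ordered by eventual sign.

The formal series $\sum c_je^{-w_j\theta}$ with complex coefficients, finite or with real $w_j\uparrow\infty$, form an algebraically closed field [10]. Those with real coefficients thus form a real closed field containing the ordered field $F$. By the Artin–Schreier theorem ([9], Ch. XI), every ordered algebraic extension of $F$ embeds in it over $F$, preserving order. Truncating the series of $f$ gives both assertions. The argument at $-\infty$ is the same. □

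**Proposition 2.** *Under* (5) *there is an array $n$ such that $n$ and $\mathsf Dn$ have entries in $\mathcal A$, and*

$$n\ge0,\qquad\sum_an_{ysa}>0,\qquad\mathsf Dn\ge0\quad\text{on }J',\qquad\sum_{s,a}n_{ysa}(0)=1.$$

*If no $g_\pi$ is identically equal to $g_Y$, we may also require that $n_{y\cdot\cdot}(0)$ be a mixture of invariant state–action distributions of policies with $g_\pi(0)=g(0)$.*

**Proof.** Once $\mathsf Kn=\mathsf Pn$ at $\theta=0$, summation over $s$ shows that $\sum_{s,a}n_{ysa}(0)$ is $K$-harmonic in $y$, hence constant. So the normalization is a matter of scaling.

In Steps 1–3 we assume that no $g_\pi$ equals $g_Y$ identically. The analytic function $G_\pi=(\beta-\alpha_\pi)/\theta$ has the sign of $g_\pi-g_Y$, and its zeros are isolated.

*Step 1: local solutions.* For an array $m=(m_{sa}(\theta))$ put $\bar m_s=\sum_am_{sa}$ and

$$(\mathsf D_0m)_s=\theta^{-1}\Big(\beta\bar m_s-\sum_{s',a}m_{s'a}P_\theta(s',a,s)\Big).$$

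Near each $\theta_0\in J'$ we construct an analytic $m\ge0$ with $\bar m>0$ such that $\mathsf D_0m$ is analytic, and positive except possibly at $\theta_0$.

By analyticity, there are policies $\pi_-$ and $\pi_+$ maximizing $g_\pi$ just to the left and just to the right of $\theta_0$. Their functions $G_-$ and $G_+$ are positive on the respective sides. Suppose that one of them, $G_\pi$, is positive on both sides. Then we place the normalized left Perron vector of $P^\pi_\theta$ on the pairs $(s,\pi(s))$, which gives $\mathsf D_0m=G_\pi\bar m$.

Otherwise $G_-$ and $G_+$ change sign at $\theta_0$ in opposite directions. Let $2j$ exceed the orders of these zeros, and put $\tilde\beta=\beta-\theta(\theta-\theta_0)^{2j}$. Since Perron roots are simple,

$$\det(\tilde\beta I-P_\theta^{\pi_\pm})=\theta\,\Delta_\pm(\theta),$$

where $\Delta_\pm$ is analytic and has the sign of $G_\pm$ near $\theta_0$. Fix a state $s^*$, with unit vector $e_{s^*}$. Row $s^*$ of the adjugate of $\tilde\beta I-P_\theta^{\pi_\pm}$ is positive at $\theta_0$ by the Perron–Frobenius theorem, hence also nearby. Place it on the pairs $(s,\pi_\pm(s))$ to obtain $m^\pm$. Then

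$$\mathsf D_0m^\pm=(\theta-\theta_0)^{2j}\bar m^\pm+\Delta_\pm e_{s^*}.$$

The function $-\Delta_-/\Delta_+$ is positive off $\theta_0$, and either it or its reciprocal is analytic at $\theta_0$. In the first case $m=m^--(\Delta_-/\Delta_+)m^+$ satisfies $\mathsf D_0m=(\theta-\theta_0)^{2j}\bar m$. The second case is symmetric.

Near an infinite endpoint of $J'$ some $G_\pi$ is positive, by Lemma 3, and we use its normalized left Perron vector. For $\theta_0=0$, the array $m(0)$ is a nonnegative combination of the invariant distributions of $\pi_\pm$, and both policies have average reward $g(0)$.

*Step 2: gluing.* Compactify $J'$ by its infinite endpoints. Cover it by finitely many of the above neighbourhoods, whose centres include $0$ and the infinite endpoints. Remove from each neighbourhood the other centres, and glue the local solutions by a subordinate continuous partition of unity. Call the result $m$.

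Let $\zeta(\theta)$ be the right Perron vector of $K_\theta$ with one fixed coordinate equal to $1$, so that $\zeta(0)=\mathbf 1$. Put $n^*_{ysa}=\zeta_ym_{sa}$. Then $(\mathsf Dn^*)_{ys}=\zeta_y(\mathsf D_0m)_s$. These functions are continuous and are positive off the centres. They vanish to at most finite order at the finite centres. By Lemma 3 they exceed $e^{-C|\theta|}$ near the infinite ones.

Let $x=1/(1+e^\theta)$, and let the points $x_i$ correspond to the finite centres. For a large integer $j$, the function $\chi=\big(x(1-x)\prod_i(x-x_i)\big)^{2j}$ satisfies

$$\chi\,e^{B|\theta|}/|\theta|\le C\,\mathsf Dn^*\quad\text{on }J'\setminus\{0\}. \tag{6}$$

*Step 3: approximation.* Let $\mathcal R$ be the ring generated by $x$ and the exponential sums. Fix an entry $f$ of $n^*$. By Lemma 3 there are exponential sums $H_\pm$ with $f-H_\pm=o(\chi)$ at $\pm\infty$; if $J'$ is a half-line, take $H_-=0$. For large $N$ the function

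$$H_+(1-x^N)^N+H_-\big(1-(1-x)^N\big)^N \tag{7}$$

differs from $f$ by $o(\chi)$ at each infinite endpoint of $J'$. Add $(x(1-x))^N$ times a Hermite interpolation polynomial in $x$, chosen to match the Taylor expansions of $f$ to order $2j$ at the finite centres. This gives $H\in\mathcal R$ such that $(f-H)/\chi$ is continuous on the compactified interval.

By the Weierstrass theorem, for any $\delta>0$ there is a polynomial $q(x)$ with $0\le q-(f-H)/\chi\le\delta$. The entries $H+\chi q$ form an array $n$ with

$$0\le n-n^*\le\delta\chi\quad\text{on }J'.$$

By (6), $\mathsf Dn\ge0$ if $\delta$ is small. Also $n(0)=n^*(0)$, so $\mathsf Kn=\mathsf Pn$ at $0$. Multiplying by a power of $1+e^\theta$ turns all entries into exponential sums, and this completes the construction.

*Step 4: the case $g_\pi\equiv g_Y$.* We use only the actions $\pi(s)$ and index arrays by $(y,s)$. If $l$ is the normalized left Perron vector of $P^\pi_\theta$, then $n^*_{ys}=\zeta_yl_s$ is positive and algebraic, and $\mathsf Dn^*=0$.

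Divide each entry by the positive function (7), with its leading terms as $H_\pm$, and apply the Weierstrass theorem. We obtain a positive diagonal matrix $\Phi$ over $\mathcal R$ with $\|\Phi^{-1}n^*-\mathbf 1\|_2\le1/2$ on $\mathbb R$. Let $\Gamma(\theta)$ be the orthogonal projection on the kernel of $(\mathsf K-\mathsf P)\Phi$. This kernel contains $\Phi^{-1}n^*$, so $\|\Gamma\mathbf 1-\mathbf 1\|_2\le1/2$.

Outside a finite set, $\Gamma=V(V^\top V)^{-1}V^\top$, where the columns of $V$ form a basis of the kernel over the field $F$. There $\Phi\Gamma\mathbf 1=n'/q$, with $q$ and the entries of $n'$ exponential sums. By the bound on $\Gamma\mathbf 1$, this quotient extends to a positive analytic array on $\mathbb R$. Let $\Pi$ be a real polynomial whose zeros are exactly the real zeros of $q$, with multiplicities, and such that $q/\Pi>0$. Then $n=n'/\Pi$ has positive entries in $\mathcal A$, and $\mathsf Dn=0$. □

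**5. Sufficient reserves. The dominating policy.** We now turn the array $n$ into the joint law of the state, the action and an account balance.

**Theorem 1.** *Assume* (5). *Then for all $\varepsilon\in(0,1]$ and $T\ge1$,*

$$c_k(p+\varepsilon)\le C\varepsilon^{-1/2},\qquad c_k(p,T)\le CT^{1/3}.$$

*If no stationary policy satisfies $g_\pi+p\equiv g_Y$, the plan giving the first bound can be chosen so that, for all $T$,*

$$\mathbb E\sum_{t=1}^TX_t\ge Tg(0)-C(1+\varepsilon T). \tag{8}$$

**Proof.** We keep $p=0$. It suffices to treat small $\varepsilon$. The second bound follows from the first by (2), with $\varepsilon=T^{-2/3}$.

*Step 1: the law of the balance.* Let $m^\circ>0$ be the invariant state–action distribution under uniformly random actions. Regard it as an array independent of $y$ and $\theta$. Then $\mathsf Dm^\circ$ has entries in $\mathcal A$.

Take $n$ from Proposition 2. Since $\mathsf Kn>0$ on $J$, we can choose $\phi=M\cosh(M\theta)$ with $M$ so large that

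$$R=v\,\phi\,\mathsf Kn+u\,\mathsf Dm^\circ>0\quad\text{on }J.$$

Put $n^\varepsilon=\phi n+\varepsilon m^\circ$. Apply Lemma 2 to each entry of $n^\varepsilon$ and to each entry of $u\phi\,\mathsf Dn+\varepsilon R$. Let $\omega$ be the product of all the resulting multipliers, scaled so that $\omega(0)=1/(M+\varepsilon)$.

Let $N_{ysa}$ be the nonnegative measure with transform $u\omega e_J\,n^\varepsilon_{ysa}$. For each $y$ these measures form a probability law $N_y$ of a triple $(s,a,w)$, and

$$N_{ysa}(\mathbb R)=\frac{Mn_{ysa}(0)+\varepsilon m^\circ_{sa}}{M+\varepsilon}. \tag{9}$$

The signed measures with transforms $u\omega n^\varepsilon_{ysa}$ are supported in $[-\ell,\ell]$ for some $\ell\le C\varepsilon^{-1/2}$. For $k=1$ they are the $N_{ysa}$ themselves. For $k=2$, each $N_{ysa}$ vanishes below $-\ell$ and has density proportional to $e^{-\gamma w}$ above $\ell$.

*Step 2: one period.* Fix $y$ and $s$. Let $I_{ys}$ be the image of the measure $N_{ys'a}(dw)P(s',a,s)$ under the map $(s',a,w)\mapsto w+r(s',a,s)$. Let $O_{ys}$ be the image of

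$$K(y,y')\,N_{y'sa'}(dw') \tag{10}$$

under the map $(y',a',w')\mapsto w'+b(y,y')-\varepsilon$. Their transforms are the $(y,s)$ entries of $u\omega e_J\mathsf Pn^\varepsilon$ and $e^{\varepsilon\theta}u\omega e_J\mathsf Kn^\varepsilon$, so their masses agree. For $\theta>0$, the function $w\mapsto(O_{ys}-I_{ys})(-\infty,w]$ has as its transform the $(y,s)$ entry of

$$\omega e_J\Big[\big(u\phi\,\mathsf Dn+\varepsilon R\big)+\varepsilon^2v\,\mathsf Km^\circ+\Big(u\,\frac{e^{\varepsilon\theta}-1}{\theta}-\varepsilon v\Big)\mathsf Kn^\varepsilon\Big].$$

Each of the three terms, multiplied by $\omega$, lies in $\mathcal P_J$. For the first this is the choice of $\omega$, and the second is in $\mathcal A_+$. For the third, $\omega\mathsf Kn^\varepsilon\in\mathcal P_J$ and $\mathbf 1_{[0,1]}*\mathbf 1_{[-\varepsilon,0]}\ge\varepsilon\mathbf 1_{[0,1/2]}$.

Thus $O_{ys}$ is stochastically smaller than $I_{ys}$. The quantile coupling provides a Markov kernel $\Theta_{ys}(z,\cdot)$ that carries $I_{ys}$ to the measure (10) and satisfies $w'+b(y,y')-\varepsilon\le z$ almost surely.

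*Step 3: the policy.* Suppose for now that, given $y_0$, the triple $(s_0,a_0,W_0)$ has law $N_{y_0}$. After observing $s_{t+1}$, the controller draws

$$(y_{t+1},a_{t+1},W_{t+1})\sim\Theta_{y_ts_{t+1}}(W_t+X_{t+1},\cdot). \tag{11}$$

Assume inductively that $(s_t,a_t,W_t)$ has law $N_{y_t}$ given $y_0,\dots,y_t$. Given the same history, $(s_{t+1},W_t+X_{t+1})$ then has law $(I_{y_ts})_{s\in S}$. Hence $(y_{t+1},s_{t+1},a_{t+1},W_{t+1})$ has law $K(y_t,y')N_{y'sa'}(dw')$. This continues the induction and shows that $(y_t)$ is a Markov chain with matrix $K$. Moreover, $W_{t+1}\le W_t+X_{t+1}+\varepsilon-Y_{t+1}$, so

$$Z_t(\varepsilon)\ge W_t-W_0\ge-\ell-W_0.$$

*Step 4: the initial state.* Under a fixed stationary policy, consider the laws of $s_\tau$ for bounded randomized stopping times $\tau$. They form a convex set. Its closure contains every point mass, as truncated hitting times show. The set therefore contains every strictly positive probability vector.

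By (9), the state marginals of the $N_y$ are mixtures of finitely many such vectors, and these vectors do not depend on $\varepsilon$. So all the marginals are attained with $\tau\le t_0$, where $t_0$ is independent of $\varepsilon$.

At time $0$ draw $y_0,\dots,y_{t_0}$ from the benchmark law, and an independent uniform variable $\xi$ on $(0,1)$. Stop so that $s_\tau$ has the state marginal of $N_{y_{t_0}}$. Let $W$ be the $\xi$-quantile of the balance under $N_{y_{t_0}}$ given $s_\tau$, and draw $a_\tau$ from its conditional law. Now run (11), using its $j$th output as $y_{t_0+j}$. This output is available at time $\tau+j\le t_0+j$, so we have a plan. The shift in time affects boundedly many rewards, whence

$$Z_t(\varepsilon)\ge-\ell-W-C\quad\text{for all }t. \tag{12}$$

For $k=1$ we have $W\le\ell$, and the first bound is proved.

*Step 5: the second order.* For $k=2$, the exponential tail gives $W\le\ell+\gamma^{-1}\log(1/\varepsilon)$ on the event $\{\xi\le1-\varepsilon\}\in\mathcal F_0$. Condition the whole construction on this event. The transition rule of the system is preserved, and (12) gives $Z_t(\varepsilon)\ge-C\varepsilon^{-1/2}$. The law of $(y_t)$, however, has changed.

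To restore it, draw at time $0$ an independent coin with success probability $\varepsilon$. Draw also an independent path with the law that $(y_t)$ had given $\xi>1-\varepsilon$. On success, declare this path to be the benchmark path. The actions are still produced by (11) from the internal path.

The declared path is adapted and has exactly the benchmark law. The coin is independent of $\mathcal G$, and the replacement changes $Z_t$ by at most $2Bt$. Therefore

$$\mathbb E[Z_t(\varepsilon)\mid\mathcal G]\ge-C\varepsilon^{-1/2}-2B\varepsilon t.$$

This is second order dominance with premium $(1+2B)\varepsilon$, and it remains to rescale $\varepsilon$.

*Step 6: the expected reward.* Under the additional assumption, (9) and Proposition 2 give $\mathbb EX_{\tau+j}\ge g(0)-C\varepsilon$ for all $j\ge1$. The conditioning in Step 5 changes each of these expectations by at most $2B\varepsilon$. Since $\tau\le t_0$, (8) follows. □

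Condition (5) holds for every $p>p_k$. Thus $c_k(p)$ is finite for $p>p_k$ and, by Proposition 1, infinite for $p<p_k$. The unconstrained optimal expected reward is $Tg(0)+O(1)$. So, when (8) applies, the choice $\varepsilon=T^{-2/3}$ loses only $O(T^{1/3})$ in the objective.

**6. Necessary reserves.** The lower bound rests on the following observation. Nonanticipativity forces the two cumulative rewards to stay close at all times under a single tilted measure, although their tilted variances differ.

**Theorem 2.** *Suppose that the supremum defining $p_2$ is attained at some $\theta_0>0$, that a unique stationary policy $\pi$ maximizes $g_\pi(\theta_0)$, and that $g_\pi''(\theta_0)\ne g_Y''(\theta_0)$. Then there is $\kappa>0$ such that, for all large $T$ and small $\varepsilon>0$,*

$$c_2(p_2,T)\ge\kappa T^{1/3},\qquad c_2(p_2+\varepsilon)\ge\kappa\varepsilon^{-1/2}.$$

*Hence both bounds of Theorem 1 are sharp at $p=p_k$: for $k=2$ if $p_2>g_Y(0)-g(0)$, and for $k=1$ if $p_1=p_2$.*

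**Proof.** Shift $b$ so that $p_2=0$. Near $\theta_0$ we have $g=g_\pi$. The function $\log\beta-\log\alpha_\pi=\theta(g_\pi-g_Y)$ thus has a nondegenerate local minimum at $\theta_0$, with value zero. At this point

$$\alpha_\pi=\beta,\qquad \mu:=-(\log\alpha_\pi)'=-(\log\beta)',\qquad \sigma_X^2:=(\log\alpha_\pi)''<\sigma_Y^2:=(\log\beta)''.$$

Consider a plan dominating in the second order up to time $T$, with premium $0$ and reserve $c$. Write $Z_t=Z_t(0)$ and $\bar c=c+1$. Use (3) with $\theta=\theta_0$, and put $Q=L_T\mathbb P$ and $Q'=L'_T\mathbb P$. Uniformly in $t$,

$$\Lambda_t:=\log(L'_t/L_t)=\theta_0Z_t+\Sigma_t+O(1),\qquad\Sigma_t\ge0.$$

Since $L$ is a martingale and $L'$ is adapted, $\mathbb E_Qe^{\Lambda_t}=\mathbb EL'_t=1$ for every $t\le T$. In particular, $\mathbb E_Q\Lambda_t^+\le1$, and so $\mathbb E_QZ_t^+\le C$. Since $L_T$ is $\mathcal G$-measurable, $\mathbb E_QZ_t\ge-c$. Writing $\operatorname{Ent}$ for relative entropy, we obtain

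$$\mathbb E_Q|Z_t|\le C\bar c\quad(t\le T),\qquad\mathbb E_Q\Sigma_T\le C\bar c,\qquad \operatorname{Ent}(Q|Q')=-\mathbb E_Q\Lambda_T\le C\bar c. \tag{13}$$

Take $m=\lfloor T/n\rfloor$ consecutive blocks of length $n$, and put

$$U_j=\cos\Big(n^{-1/2}\sum_{t=(j-1)n+1}^{jn}(X_t-\mu)\Big),\qquad j=1,\dots,m.$$

Define $U'_j$ in the same way from $Y$. By (13),

$$\mathbb E_Q|U_j-U'_j|\le C\bar c\,n^{-1/2}. \tag{14}$$

Consider the irreducible chains with transition probabilities

$$\frac{P^\pi_{\theta_0}(s,s')\psi_{s'}}{\alpha_\pi\psi_s}\qquad\text{and}\qquad \frac{K_{\theta_0}(y,y')\zeta_{y'}}{\beta\zeta_y}.$$

Their rewards have mean $\mu$ and asymptotic variances $\sigma_X^2$ and $\sigma_Y^2$. By the central limit theorem for finite chains, the expected cosines over one block are within $\delta_n\to0$ of $e^{-\sigma_X^2/2}$ and $e^{-\sigma_Y^2/2}$, for every initial state. Put $\lambda=e^{-\sigma_X^2/2}-e^{-\sigma_Y^2/2}>0$.

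Under $Q$ the system moves as the first chain whenever it uses the action prescribed by $\pi$. Within a block it can thus be coupled with that chain until the first other action. Every other action increases $\Sigma$ by at least a fixed positive amount. By (13), the expected number of blocks containing such an action is at most $C\bar c$. Consequently,

$$\mathbb E_Q\sum_jU_j\ge m\big(e^{-\sigma_X^2/2}-\delta_n\big)-C\bar c. \tag{15}$$

Under $Q'$ the path $(y_t)_{t\le T}$ is the second chain, with respect to its own history. Hoeffding's lemma, applied conditionally to successive blocks, gives

$$\log\mathbb E_{Q'}\exp\Big(\lambda\sum_jU'_j\Big)\le m\lambda\big(e^{-\sigma_Y^2/2}+\delta_n+\lambda/2\big).$$

The inequality $\mathbb E_Qf\le\operatorname{Ent}(Q|Q')+\log\mathbb E_{Q'}e^f$ and (13) now yield

$$\mathbb E_Q\sum_jU'_j\le m\big(e^{-\sigma_Y^2/2}+\delta_n+\lambda/2\big)+C\bar c. \tag{16}$$

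Combining (14)–(16), we find

$$m\big(\lambda/2-2\delta_n-C\bar c\,n^{-1/2}\big)\le C\bar c.$$

Choose $n=\lceil C_1\bar c^{\,2}\rceil$, with $C_1$ so large that the bracket is at least $\lambda/4$. Then $m\le C\bar c$, and $T<(m+1)n\le C\bar c^{\,3}$. This proves the first bound. The second follows from (2) with $T=\lfloor(\kappa/(2\varepsilon))^{3/2}\rfloor$, after decreasing $\kappa$. □

As an example, let the $X_t$ be independent, equal to $1$ and $3$ with probabilities $5/9$ and $4/9$. Let the $Y_t$ be independent, equal to $0$ and $2$ with probabilities $1/9$ and $8/9$. With $z=e^{-\theta}$,

$$9(\beta-\alpha)=(1-z)(1-2z)^2.$$

Hence $p_1=p_2=0$, $\theta_0=\log2$, and $\mathbb EX_t>\mathbb EY_t$. In both orders, $c_k(0,T)$ is of exact order $T^{1/3}$ and $c_k(\varepsilon)$ is of exact order $\varepsilon^{-1/2}$.

Two limitations remain. When $p_1>p_2=g_Y(0)-g(0)$, we have proved that $c_2(p_2+\varepsilon)$ is finite but have not determined its growth. Also, Theorem 2 concerns the nonanticipative relation of Definition 1, and gives no lower bound for the weaker constraint (1).
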